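# Optimizing the Percentile Criterion Without a Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the percentile criterion, which asks for the best return that a policy can guarantee with posterior probability $1-\delta$. Existing guarantees for solving it with robust MDPs (RMDPs) divide $\delta$ among the states, and they degrade as the state space grows. We show that this division is unnecessary when states are independent under the posterior. Each ambiguity set only needs to hedge, at level $\delta$, against the removal of one observation. Our span bound also covers hierarchical posteriors and contains the bound of Behzadian et al. (2021) as a special case. For Dirichlet posteriors with count $n$ per state and action, and rewards in $[0,1]$, the performance loss is at most $3\sqrt{\log(1/\delta)/((1-\gamma)^3n)}$ for any number of states and actions. Improving this rate by more than a constant factor is NP-hard.

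## 1 Introduction

A policy computed from limited data is easier to trust when it comes with a lower bound on its return. The *percentile criterion* (Delage and Mannor, 2010) seeks the policy with the largest bound that holds with posterior probability $1-\delta$. The problem is NP-hard, so it is usually replaced by an RMDP, in which nature picks the transition probabilities from an *ambiguity set* for each state and action.

Behzadian et al. (2021) bound the loss of this replacement by the spans of the ambiguity sets along the value function. Their sets must contain all transition probabilities simultaneously. They enforce this with a union bound, which they identify as an obstacle in large problems. Later methods use smaller sets, but still give each of the $S$ states a failure probability of about $\delta/S$ (Lobo et al., 2023; Song et al., 2026). When $S$ is large, all of these methods can lose half of the range of possible returns (Example 3.3).

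Our main contribution is a span bound that needs no simultaneous coverage. The error in the return is an occupancy-weighted sum of one-step errors. The difficulty is that the weights depend on the errors, since the process can linger in states where the estimate is poor. We show that, once the weights are normalized, this dependence acts exactly like deleting one observation from the posterior of a single state. This holds for every transition structure and discount factor. For Dirichlet posteriors it gives explicit ambiguity sets and a loss bound with no dependence on the numbers of states and actions. No polynomial-time algorithm improves on that bound by more than a constant factor, unless P = NP.

Section 2 reviews the framework and earlier results, and Section 3 states the new safety and loss guarantees. Sections 4 and 5 construct ambiguity sets for Dirichlet and for general posteriors. Section 6 gives the lower bounds.

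*Notation:* $\Delta^S$ is the probability simplex, and $\Delta(J)$ is its face supported on $J$. Vector inequalities are elementwise, $(x)_+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function.

## 2 Framework and Related Work

An MDP has states $\mathcal S=\{1,\dots,S\}$, a finite action set $\mathcal A$, reward vectors $r_{s,a}\in\mathbb R^S$ indexed by the next state, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A transition function $P$ consists of *rows* $p_{s,a}\in\Delta^S$. As in Behzadian et al. (2021), policies are deterministic and stationary.

Let $\rho(\pi,P)$ be the discounted return, and let $P_\pi$ be the transition matrix of $\pi$. The occupancy vector $d=d^{\pi,P}$ solves $d^\top(I-\gamma P_\pi)=p_0^\top$ and sums to $H$. Because $\rho(\pi,P)=\sum_s d_s\,p_{s,\pi(s)}^\top r_{s,\pi(s)}$, every $v\in\mathbb R^S$ satisfies
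$$
\rho(\pi,P)-p_0^\top v=\sum_s d_s\Big(p_{s,\pi(s)}^\top(r_{s,\pi(s)}+\gamma v)-v_s\Big). \tag{1}
$$

**Percentile criterion.** Let $\tilde P$ follow the posterior, and fix $\delta\in(0,1/2)$. We denote by $\pi^\star$ an optimal policy in
$$
y^\star=\max_{\pi}\,\max\big\{y:\ \mathbb P[\rho(\pi,\tilde P)\ge y]\ge 1-\delta\big\}. \tag{2}
$$
We say that *states are independent* if the blocks $(\tilde p_{s,a})_{a\in\mathcal A}$, $s\in\mathcal S$, are independent. Even then, (2) has no exact Bellman equation (Benyamine et al., 2026).

**Robust MDPs.** All ambiguity sets here are rectangular: $\hat{\mathcal P}=\prod_{s,a}\hat{\mathcal P}_{s,a}$, with nonempty compact factors in $\Delta^S$. We use two standard facts (Iyengar, 2005; Nilim and El Ghaoui, 2005). First, $\min_{P\in\hat{\mathcal P}}\rho(\pi,P)=p_0^\top v^\pi$, where $v^\pi$ is the unique solution of $v_s=\min_{p\in\hat{\mathcal P}_{s,\pi(s)}}p^\top(r_{s,\pi(s)}+\gamma v)$. Second, the equations
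$$
\hat v_s=\max_a\min_{p\in\hat{\mathcal P}_{s,a}}p^\top\hat z_{s,a},\qquad \hat z_{s,a}=r_{s,a}+\gamma\hat v,
$$
have a unique solution, and a greedy policy $\hat\pi$ attains $\hat\rho=p_0^\top\hat v=\max_\pi\min_{P\in\hat{\mathcal P}}\rho(\pi,P)$. The *span* of a factor is
$$
\beta_{s,a}=\max\big\{(p-p')^\top\hat z_{s,a}:\ p,p'\in\hat{\mathcal P}_{s,a}\big\}.
$$

**Known loss bounds.** Behzadian et al. (2021, Theorem 3.2) consider weighted norm balls that satisfy
$$
\mathbb P[\tilde P\in\hat{\mathcal P}]\ge1-\delta, \tag{3}
$$
and prove that
$$
0\le y^\star-\hat\rho\le H\max_{s,a}\beta_{s,a}. \tag{4}
$$
Gupta (2019) and Petrik and Russel (2019) observed that ambiguity sets need not be credible regions. Lobo et al. (2023) replace nature's minimization by a posterior quantile at level $\delta/S$. For asymptotically normal posteriors their loss is asymptotically at most $H\sigma\sqrt{8\log(S/\delta)}$, where $\sigma$ is the largest posterior standard deviation of $\tilde p_{s,a}^\top\hat z_{s,a}$. For independent Dirichlet posteriors, Song et al. (2026) raise the level to $1-(1-\delta)^{1/S}$. These guarantees hold for all initial states at once. Ours hold for each fixed $p_0$, which is what (2) requires.

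**Related techniques.** Nested conditional value-at-risk (CVaR) operators appear in Bayesian risk MDPs (Lin et al., 2022). Perrault et al. (2024) give Kullback–Leibler (KL) regions of radius $\log(1/\delta)$ for *fixed linear* functions of independent Dirichlet vectors, and Perrault (2025) studies KL bounds with a perturbed center. The return of an MDP is not linear in its rows. The factor $H^{3/2}$ is familiar from frequentist sample complexity (Azar et al., 2013; Zurek and Chen, 2026). Dependence on the coverage of a single policy is familiar from pessimistic offline learning (Rashidinejad et al., 2021).

## 3 Leave-One-Out RMDPs for Percentile Optimization

This section replaces (3) by a weaker condition and derives the safety and loss guarantees from it.

Let $\mu$ be a distribution on $\Delta^S$. For a vector $u>0$, define the probability measure
$$
\mu_u(dp)\ \propto\ \frac{\mu(dp)}{u^\top p}.
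$$
A noisy observation of one transition has a likelihood of the form $u^\top p$, so $\mu_u$ undoes one Bayesian update. For $\eta\in(0,1)$, let
$$
R^\mu_\eta(z)=\max_{t\in\mathbb R}\Big\{t-\frac1\eta\,\sup_{u>0}\,\mathbb E_{p\sim\mu_u}\big[(t-p^\top z)_+\big]\Big\}. \tag{5}
$$
With $u$ fixed at $\mathbf 1$, this is the CVaR formula of Rockafellar and Uryasev (2000). We define the *core* of $\mu$ as
$$
\mathcal C_\eta(\mu)=\big\{p\in\Delta^S:\ p^\top z\ge R^\mu_\eta(z)\text{ for all }z\in\mathbb R^S\big\}, \tag{6}
$$
and we let $\mathcal C_0(\mu)$ be the support of $\mu$. The core depends only on $\eta$ and on the law of one row.

**Assumption 1.** There are a latent variable $\tilde\theta$, a level $\eta\in[0,\delta]$, and an event $\mathcal E$ determined by $\tilde\theta$ with $(1-\eta)\,\mathbb P[\mathcal E]\ge1-\delta$, such that:

1. States are independent given $\tilde\theta$.
2. On $\mathcal E$, we have $\mathcal C_\eta(\mu_{s,a})\subseteq\hat{\mathcal P}_{s,a}$ for all $s,a$, where $\mu_{s,a}$ is the law of $\tilde p_{s,a}$ given $\tilde\theta$.

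For every posterior, (3) implies Assumption 1: take $\tilde\theta=\tilde P$ and $\eta=0$. When states are independent, we may instead take $\tilde\theta$ constant and $\eta=\delta$. Then every row uses the full level $\delta$. Hierarchical models lie between these two cases.

We call $\hat{\mathcal P}$ *safe* if, for every policy $\pi$ and every choice of rewards,
$$
\mathbb P\Big[\rho(\pi,\tilde P)\ge\min_{P\in\hat{\mathcal P}}\rho(\pi,P)\Big]\ge1-\delta. \tag{7}
$$

**Theorem 3.1.** *Under Assumption 1, the set $\hat{\mathcal P}$ is safe. In particular, $\rho(\hat\pi,\tilde P)\ge\hat\rho$ with probability at least $1-\delta$.*

The next theorem bounds the loss. It contains (4), and it involves only the spans that $\pi^\star$ encounters.

**Theorem 3.2.** *If $\hat{\mathcal P}$ is safe, and in particular under Assumption 1, then*
$$
0\le y^\star-\hat\rho\le\max_{P\in\hat{\mathcal P}}\sum_s d_s^{\pi^\star,P}\beta_{s,\pi^\star(s)}\le H\max_{s,a}\beta_{s,a}, \tag{8}
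$$
$$
y^\star-\hat\rho\le\max_{P\in\hat{\mathcal P}}\rho(\pi^\star,P)-\min_{P\in\hat{\mathcal P}}\rho(\pi^\star,P). \tag{9}
$$

Appendix A.1 proves both theorems. The following example shows that the weaker assumption reduces the actual loss, and not only the bound on it.

**Example 3.3.** There is one action, and $p_0$ is uniform over $N$ start states. Start state $i$ moves to an absorbing good state with probability $\tilde x_i$, and otherwise to an absorbing bad state. Transitions that end in the good state pay 1, and all others pay 0. The $\tilde x_i$ are independent $\mathrm{Beta}(n/2,n/2)$ variables with distribution function $F$.

Fix $n$ and let $N\to\infty$. The return is $\frac HN\sum_i\tilde x_i$, so $y^\star\to H/2$. Take any rectangular set that satisfies (3), and let $x_i$ be the smallest value of $\tilde x_i$ that it allows. Then $\prod_i(1-F(x_i))\ge1/2$, so $\sum_iF(x_i)\le\log2$. Hence $\hat\rho\le\frac HN\sum_ix_i\to0$. The methods of Lobo et al. (2023) and Song et al. (2026) certify $HF^{-1}(O(\delta/N))$, which also tends to 0.

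All three methods therefore lose $H/2$ in the limit, however large $n$ is. By Lemma 4.3, the sets of the next section have a limiting loss of $O(H\sqrt{\log(1/\delta)/n})$. For $n=1000$ and $\delta=0.05$ it is below $0.043H$.

On small problems an earlier method may still certify more. Each certificate is a deterministic function of the posterior, so one can keep the largest at no cost in confidence.

## 4 Constructing Sets for Dirichlet Posteriors

This section bounds the core of a Dirichlet distribution by an explicit convex set and derives the resulting loss rate.

For a nonzero $\alpha\in\mathbb R_+^S$, let $n=\sum_i\alpha_i$ and $\bar p=\alpha/n$. Let $J=\{i:\alpha_i>0\}$ be the set of reachable states. The count $n$ includes both data and prior. For $n>1$ and $L>0$, define the *trimmed KL ball*
$$
\mathcal K(\alpha,L)=\big\{p\in\Delta(J):\ \exists\,q\in\Delta(J),\ \ (n-1)\,q\le\alpha,\ \ (n-1)\,\mathrm{KL}(q\,\|\,p)\le L\big\}. \tag{10}
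$$
For $n\le1$, let $\mathcal K(\alpha,L)=\Delta(J)$. In words, nature deletes one unit of count and then moves within a KL ball around what remains.

> **Algorithm 1: Nature's response for $n>1$.**
> *Input:* counts $\alpha$, radius $L$, vector $z$.
> 1. Let $z_{\min}=\min_{i\in J}z_i$ and $D=\max_{i\in J}z_i-z_{\min}$.
> 2. Remove a total mass of 1 from $\alpha$, exhausting coordinates in decreasing order of $z_i$. Call the remainder $b$, and let $q=b/(n-1)$.
> 3. Return the maximum over $\nu\in[z_{\min}-nD/L,\ z_{\min}]$ of the concave function
> $$\varphi(\nu)=\nu+e^{-L/(n-1)}\prod_{i:\,q_i>0}(z_i-\nu)^{q_i}.$$

**Lemma 4.1.** *Algorithm 1 returns $\min_{p\in\mathcal K(\alpha,L)}p^\top z$, and this value equals $\sup_{\nu<z_{\min}}\varphi(\nu)$.*

Step 3 is the usual dual for likelihood ambiguity sets (Nilim and El Ghaoui, 2005). Each row thus costs one sort and one line search. Robust value iteration reaches accuracy $\epsilon$ in time polynomial in the input size, $H$, and $\log(1/\epsilon)$.

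We call a law *$B$-close* to $\mathrm{Dir}(\alpha)$ if it has a density with respect to $\mathrm{Dir}(\alpha)$ whose supremum is at most $B$ times its infimum. Exact Dirichlet laws have $B=1$. Updating on observed transitions does not change $B$, so the results below also cover non-conjugate priors of this kind.

**Proposition 4.2.** *If $\mu$ is $B$-close to $\mathrm{Dir}(\alpha)$ and $\eta\in(0,1)$, then $\mathcal C_\eta(\mu)\subseteq\mathcal K(\alpha,\log(B/\eta))$.*

**Lemma 4.3.** *Let $\sigma^2$ be the variance of the entries of $z$ under $\bar p$, and let $D$ be their range on $J$. Every $p\in\mathcal K(\alpha,L)$ satisfies*
$$
|(p-\bar p)^\top z|\le\sigma\sqrt{2L/n}+(L+1)D/n .
$$

In the next theorem, $\bar P$ has rows $\alpha_{s,a}/n_{s,a}$. The numbers $\sigma_{s,a}$ and $D_{s,a}$ are those of Lemma 4.3 for $z=\hat z_{s,a}$.

**Theorem 4.4.** *Suppose that states are independent and that the law of each $\tilde p_{s,a}$ is $B$-close to $\mathrm{Dir}(\alpha_{s,a})$. Let $L=\log(B/\delta)$ and $\hat{\mathcal P}_{s,a}=\mathcal K(\alpha_{s,a},L)$. Then $\hat{\mathcal P}$ is safe, and*
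$$
0\le y^\star-\hat\rho\le H\max_{s,a}\left(\sigma_{s,a}\sqrt{\frac{8L}{n_{s,a}}}+\frac{2(L+1)D_{s,a}}{n_{s,a}}\right). \tag{11}
$$
*If the rewards lie in $[0,1]$, then also*
$$
y^\star-\hat\rho\le3\sqrt{\frac{H^3L}{n_\star}},\qquad\text{where}\quad\frac1{n_\star}=\frac1H\sum_s\frac{d_s^{\pi^\star,\bar P}}{n_{s,\pi^\star(s)}}. \tag{12}
$$

The proofs are in Appendix A.2. For $B=1$, the leading term of (11) is the asymptotic bound of Lobo et al. (2023) with $\log(S/\delta)$ replaced by $\log(1/\delta)$, and (11) holds at every sample size. In (12), $n_\star$ is the harmonic mean of the counts along $\pi^\star$. The counts of actions that $\pi^\star$ does not use play no role.

## 5 Constructing Sets for General Posteriors

The supremum in (5) may be hard to evaluate for other posteriors. This section replaces it by a single weight, and also allows arbitrary dependence among states.

Let $\bar P=\mathbb E[\tilde P]$. With maxima taken over the $i$ for which $(\bar p_{s,a})_i>0$, define
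$$
\tilde\kappa^-_{s,a}=\max_i\frac{(\bar p_{s,a})_i}{(\tilde p_{s,a})_i},\qquad\tilde\kappa^+_{s,a}=\max_i\frac{(\tilde p_{s,a})_i}{(\bar p_{s,a})_i}.
$$
If states are independent, set $\tilde\omega_{s,a}=\tilde\kappa^-_{s,a}$. For an arbitrary posterior, set $\tilde\omega_{s,a}=\prod_{s'}\max_{a'}\tilde\kappa^-_{s',a'}\tilde\kappa^+_{s',a'}$. In both cases $\tilde\omega_{s,a}\ge1$. Nature's response is now the weighted CVaR
$$
R_{s,a}(z)=\max_t\Big\{t-\frac1\delta\,\mathbb E\big[\tilde\omega_{s,a}(t-\tilde p_{s,a}^\top z)_+\big]\Big\}. \tag{13}
$$
For a finitely supported posterior, it can be computed by sorting.

**Theorem 5.1.** *Suppose that $W_k=\max_{s,a}\mathbb E[\tilde\omega_{s,a}^k]^{1/k}$ is finite for some $k>1$. Define $\hat{\mathcal P}_{s,a}$ from $R_{s,a}$ as in (6). Then $\hat{\mathcal P}$ is safe. If each $\tilde p_{s,a}^\top\hat z_{s,a}$ is sub-Gaussian with variance proxy $\sigma^2$, then*
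$$
0\le y^\star-\hat\rho\le H\sigma\sqrt{\frac{8k}{k-1}\log\frac{W_k}{\delta}} .
$$

See Appendix A.3 for the proof. Suppose that the posterior concentrates so that $W_k\to1$ for every $k$. Then $\log S$ disappears asymptotically even for correlated states. The theorem is informative only when the transition probabilities have small relative errors, a restriction that Theorem 4.4 does not have.

**Remark 5.2.** Dependence does require a correction. Add to Example 3.3 a new initial state that moves to the start state with the smallest $\tilde x_i$. The return $\gamma H\min_i\tilde x_i$ tends to 0 as $N\to\infty$. The cores of the marginal laws would still certify nearly $\gamma H/2$ for large $n$.

## 6 Optimality Guarantees

This section shows that neither the set (10) nor the rate (12) can be substantially improved. We begin with the two constants in the set.

**Proposition 6.1.** *Each of the following sets fails to be safe for some MDP with independent Dirichlet rows:*

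1. *The sets (10) with $n-1$ replaced by $n-\vartheta$, for any $\vartheta\in[0,1)$ and any finite radius $L$.*
2. *The sets $\mathcal K(\alpha,c\log(1/\delta))$, for any $c\in(0,1)$ and all sufficiently small $\delta$.*

The case $\vartheta=0$ shows that ordinary KL balls cannot be made safe by any radius that depends only on $\delta$. The next theorem applies to all algorithms, whether or not they use RMDPs.

**Theorem 6.2.** *Fix $\delta\in(0,1/2)$ and let $\zeta=\Phi^{-1}(1-\delta)$. There is a constant $K$ with the following property. Let $n(H)\ge KH$ be any integer function computable in time polynomial in $H$. Then it is NP-hard to approximate $y^\star$ within additive error*
$$
\frac{\zeta}{100}\sqrt{\frac{H^3}{n(H)}} .
$$
*This holds even when rewards lie in $[0,1]$, $H\le KS$ is an integer, and the rows are independent Dirichlet vectors with all $n_{s,a}=n(H)$.*

Both results are proved in Appendix A.4. For $\delta\le1/4$, the quantile $\zeta$ is within a universal factor of $\sqrt{\log(1/\delta)}$. Unless P = NP, the best worst-case loss attainable in time polynomial in the input size and $H$ is therefore $\Theta\big(\sqrt{H^3\log(1/\delta)/n}\big)$ throughout the range $n\ge KH$.

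## 7 Conclusion

We showed that the span bound for the percentile criterion holds for ambiguity sets that hedge against one deleted observation, with no union bound over states. For Dirichlet posteriors, a rectangular RMDP then attains the best polynomial-time loss rate up to a constant. Our lower bound uses deterministic policies and a horizon that grows with the number of states. It does not exclude better rates for randomized policies or for a fixed discount factor. We have not evaluated the sets empirically.

## A Technical Results and Proofs

When a policy $\pi$ is fixed, we shorten the subscript $(s,\pi(s))$ to $s$.

### A.1 Proofs of Results in Section 3

We need three auxiliary results. The first applies to both (5) and (13).

**Lemma A.1.** *Let $\eta\in(0,1)$. Let $\mathcal M$ be a nonempty family of measures on $\Delta^S$ whose total masses are at least 1 and uniformly bounded. Define*
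$$
R(z)=\sup_t\Big\{t-\frac1\eta\sup_{m\in\mathcal M}\int(t-p^\top z)_+\,m(dp)\Big\}.
$$
*The supremum over $t$ is attained. Moreover, $R(z)=\min_{p\in C}p^\top z$, where $C=\{p\in\Delta^S:p^\top z'\ge R(z')\text{ for all }z'\}$.*

*Proof.* The objective is Lipschitz in $t$. It equals $t$ for $t\le\min_iz_i$, and it is at most $t-(t-\max_iz_i)/\eta$ for $t\ge\max_iz_i$. So the supremum is attained, and $R(z)\ge\min_iz_i$.

The objective is jointly concave and positively homogeneous in $(t,z)$. Hence $R$ is finite, concave, and positively homogeneous. Such a function is the pointwise minimum of the linear functions that dominate it (Rockafellar, 1970, Section 13). If $p^\top z\ge R(z)\ge\min_iz_i$ for all $z$, then the choices $z=e_i$ and $z=\pm\mathbf 1$ show that $p\in\Delta^S$. ∎

The second lemma describes how normalized occupancies depend on one row. It is a rank-one update calculation. Agarwal et al. (2020) also isolate a single row to obtain independence.

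**Lemma A.2.** *Fix a policy, a state $s$, a vector $c>0$, and all rows except $p=p_s$. There are vectors $\ell_1,\dots,\ell_S\ge0$ and $u>0$, and a number $h\ge0$, none of which depends on $p$, such that*
$$
\frac{d_j}{c^\top d}=\frac{\ell_j^\top p}{u^\top p}\quad\text{for all }j,\qquad\frac{d_s}{c^\top d}=\frac h{u^\top p}.
$$

*Proof.* Let $P^\circ$ be $P_\pi$ with row $s$ set to zero, and let $M=(I-\gamma P^\circ)^{-1}$, so that $M\ge I$ entrywise. The chain $P^\circ$ visits $s$ at most once, so $Me_s\le\mathbf 1$. Define $g=\mathbf 1-\gamma Me_s>0$ and $h=p_0^\top Me_s$.

The occupancy equation $d^\top(I-\gamma P^\circ)=p_0^\top+\gamma d_sp^\top$ gives $d^\top=(p_0+\gamma d_sp)^\top M$. Since $\mathbf 1^\top p=1$, coordinate $s$ of this identity yields $d_s=h/g^\top p$. Substituting back,
$$
d_j=\frac{\ell_j^\top p}{g^\top p},\qquad\ell_j=(p_0^\top Me_j)\,g+\gamma h\,Me_j\ge0.
$$
In particular, $\ell_s=h\mathbf 1$. Take $u=\sum_jc_j\ell_j$, which satisfies $u\ge(p_0^\top Mc)\,g>0$. ∎

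The third lemma is the CVaR bound for chance constraints (Nemirovski and Shapiro, 2006), applied with a random normalization.

**Lemma A.3.** *Fix $\pi$ and $v$. Let $\tilde d=d^{\pi,\tilde P}$ and $\tilde\xi_s=\tilde p_s^\top(r_s+\gamma v)-v_s$. Suppose that a vector $c\ge0$ satisfies, for every $\epsilon>0$,*
$$
\sum_s\mathbb E\left[\frac{\tilde d_s\,(c_s-\tilde\xi_s)_+}{(c+\epsilon\mathbf 1)^\top\tilde d}\right]\le\eta. \tag{14}
$$
*Then $\mathbb P[\rho(\pi,\tilde P)<p_0^\top v]\le\eta$.*

*Proof.* By (1), $\rho(\pi,\tilde P)-p_0^\top v=\tilde d^\top\tilde\xi$. On the event $\tilde d^\top\tilde\xi\le-\epsilon H$,
$$
\sum_s\tilde d_s(c_s-\tilde\xi_s)_+\ge c^\top\tilde d+\epsilon H=(c+\epsilon\mathbf 1)^\top\tilde d.
$$
By (14) and Markov's inequality, this event has probability at most $\eta$. Let $\epsilon\downarrow0$. ∎

The next proof treats the normalized occupancies as a randomized choice of state that reacts little to any one row. This follows the principle that stability controls selection bias (Bassily et al., 2016).

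*Proof of Theorem 3.1.* Fix $\pi$ and the rewards. Let $v=v^\pi$ and $z_s=r_s+\gamma v$. Condition on a value of $\tilde\theta$ for which $\mathcal E$ holds. Because $(1-\eta)\mathbb P[\mathcal E]\ge1-\delta$, it suffices to show that $\rho(\pi,\tilde P)<p_0^\top v$ has conditional probability at most $\eta$. If $\eta=0$, then $\tilde P\in\hat{\mathcal P}$ almost surely under this conditioning, and the claim follows.

Let $\eta>0$. The rows $\tilde p_s$ are now independent, with laws $\mu_s$. Since $\hat{\mathcal P}_s$ contains the core, Lemma A.1 gives $v_s\le R^{\mu_s}_\eta(z_s)$. Let $t_s$ attain the maximum in (5), and put $c_s=t_s-v_s$. Then $c_s-\tilde\xi_s=t_s-\tilde p_s^\top z_s$, so
$$
\mathbb E\left[\frac{(c_s-\tilde\xi_s)_+}{u^\top\tilde p_s}\right]\le\eta\,c_s\,\mathbb E\left[\frac1{u^\top\tilde p_s}\right]\quad\text{for every }u>0. \tag{15}
$$
In particular, $c\ge0$.

Let $c'=c+\epsilon\mathbf 1$. Fix $s$ and condition on the rows of all other states. This leaves the law of $\tilde p_s$ unchanged. By Lemma A.2, $\tilde d_s/c'^\top\tilde d=h/u^\top\tilde p_s$, where $h$ and $u$ are now constants. Multiply (15) by $h$ and average over the other rows:
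$$
\mathbb E\left[\frac{\tilde d_s(c_s-\tilde\xi_s)_+}{c'^\top\tilde d}\right]\le\eta\,\mathbb E\left[\frac{c_s\tilde d_s}{c'^\top\tilde d}\right].
$$
The right-hand sides sum over $s$ to at most $\eta$. Thus (14) holds, and Lemma A.3 completes the proof. ∎

*Proof of Theorem 3.2.* By (7), the pair $(\hat\pi,\hat\rho)$ is feasible in (2), so $\hat\rho\le y^\star$.

Let $P^+$ maximize $\rho(\pi^\star,\cdot)$ over $\hat{\mathcal P}$. Applying (7) to the negated rewards shows that $\rho(\pi^\star,\tilde P)\le\rho(\pi^\star,P^+)$ with probability at least $1-\delta$. Also $\rho(\pi^\star,\tilde P)\ge y^\star$ with probability at least $1-\delta$. As in Behzadian et al. (2021), the two events intersect because $\delta<1/2$. Hence $y^\star\le\rho(\pi^\star,P^+)$.

Now (9) follows from $\hat\rho\ge\min_{P\in\hat{\mathcal P}}\rho(\pi^\star,P)$. For (8), apply (1) to $\pi^\star$, $P^+$, and $\hat v$. With $a=\pi^\star(s)$, we have $\hat v_s\ge\min_{p\in\hat{\mathcal P}_{s,a}}p^\top\hat z_{s,a}$. Therefore $(p^+_{s,a})^\top\hat z_{s,a}-\hat v_s\le\beta_{s,a}$. ∎

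### A.2 Proofs of Results in Section 4

In arguments about a single row, all vectors are restricted to $J$. For distributions $p,q$ and a vector $w>0$, Jensen's inequality gives
$$
\log(p^\top w)\ge q^\top\log w-\mathrm{KL}(q\,\|\,p), \tag{16}
$$
with equality when $p_i\propto q_i/w_i$.

*Proof of Lemma 4.1.* Let $\nu<z_{\min}$ and $w=z-\nu\mathbf 1$. Among distributions $q'$ with $(n-1)q'\le\alpha$, the vector $q$ of Algorithm 1 minimizes $q'^\top\log w$. By (16), every $p\in\mathcal K(\alpha,L)$ therefore satisfies $p^\top z\ge\varphi(\nu)$. By continuity, this also holds at $\nu=z_{\min}$.

It remains to find a pair $(p,\nu)$ that attains equality. The support of $q$ contains a minimizer of $z$. If $z$ is constant on this support, take $p=q$ and $\nu=z_{\min}$.

Otherwise, let $p_i^\nu\propto q_i/(z_i-\nu)$. The divergence $\mathrm{KL}(q\,\|\,p^\nu)$ is continuous in $\nu$ and tends to infinity as $\nu\uparrow z_{\min}$. It is at most $\log(\max_iw_i/\min_iw_i)\le D/(z_{\min}-\nu)$. So it equals $L/(n-1)$ at some $\nu$ in the search interval. For this $\nu$ we have $p^\nu\in\mathcal K(\alpha,L)$, and the equality case of (16) gives $z^\top p^\nu=\varphi(\nu)$. ∎

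*Proof of Proposition 4.2.* Let $L=\log(B/\eta)$. The set $\mathcal K=\mathcal K(\alpha,L)$ is compact and convex, because KL is lower semicontinuous and jointly convex. By separation, it suffices to show that $R^\mu_\eta(z)\ge\min_{p\in\mathcal K}p^\top z$ for all $z$. For $n\le1$, take $t=z_{\min}$ in (5). From now on let $n>1$.

We first prove that, for all $u,w>0$,
$$
\mathbb E_{p\sim\mu_u}\big[(w^\top p)^{1-n}\big]\le B\,\big(\max_iw_i\big)\prod_iw_i^{-\alpha_i}. \tag{17}
$$
This is a variant of the identity of Cifarelli and Regazzini (1990). Since $\mu_u\le B\cdot\mathrm{Dir}(\alpha)_u$ as measures, we may assume $\mu=\mathrm{Dir}(\alpha)$ and $B=1$. Let $G_i\sim\mathrm{Gamma}(\alpha_i,1)$ be independent. Their sum $T\sim\mathrm{Gamma}(n,1)$ is independent of $p=G/T\sim\mathrm{Dir}(\alpha)$. Integrating over $T$ gives
$$
I(w):=\mathbb E\left[\frac{e^{T-w^\top G}}{u^\top G}\right]=\frac1{n-1}\,\mathbb E\left[\frac{(w^\top p)^{1-n}}{u^\top p}\right].
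$$
Substituting $G_i/w_i$ for $G_i$ in the Gamma integrals instead gives
$$
I(w)=\prod_iw_i^{-\alpha_i}\cdot\mathbb E\left[\frac1{\sum_iu_iG_i/w_i}\right]\le\big(\max_iw_i\big)\prod_iw_i^{-\alpha_i}\cdot I(\mathbf 1).
$$
The left side of (17) equals $I(w)/I(\mathbf 1)$, so (17) holds.

Now take $b$ and $q$ from Algorithm 1, and fix $\nu<z_{\min}$. Let $\tau=\max\{z_i:b_i>0\}$ and $w_i=\min\{z_i,\tau\}-\nu$. The removed unit of mass $\alpha-b$ lies on coordinates with $z_i\ge\tau$, where $w$ is maximal. Hence
$$
\big(\max_iw_i\big)\prod_iw_i^{-\alpha_i}=\prod_iw_i^{-b_i}=\prod_i(z_i-\nu)^{-b_i}.
$$
With $x=\varphi(\nu)-\nu>0$, inequality (17) becomes $\mathbb E_{\mu_u}[(x/w^\top p)^{n-1}]\le Be^{-L}=\eta$.

Let $c=x/(n-1)$ and $t=\varphi(\nu)+c$. The convex function $y\mapsto c\,(x/y)^{n-1}$ is positive and lies above its tangent at $y=x$, which is $x+c-y$. Since $p^\top z\ge\nu+w^\top p$,
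$$
(t-p^\top z)_+\le(x+c-w^\top p)_+\le c\,(x/w^\top p)^{n-1}.
$$
Using this $t$ in (5) gives $R^\mu_\eta(z)\ge t-c=\varphi(\nu)$. Take the supremum over $\nu$ and apply Lemma 4.1. ∎

*Proof of Lemma 4.3.* The claim is immediate if $n\le1$ or $D=0$. Otherwise, shift $z$ so that $\bar p^\top z=0$, and hence $|z_i|\le D$. Let $q$ witness $p\in\mathcal K(\alpha,L)$, and let $b=(n-1)q\le\alpha$.

For $0<\lambda<1/D$, we have $\log(1+\lambda z_i)\ge\lambda z_i-\lambda^2z_i^2/(2(1-\lambda D))$. Apply (16) with $w=\mathbf 1+\lambda z$, and use $\log(1+x)\le x$:
$$
L\ge\lambda\big(b^\top z-(n-1)p^\top z\big)-\frac{\lambda^2n\sigma^2}{2(1-\lambda D)}.
$$
The vector $\alpha-b$ is a probability distribution, and $\alpha^\top z=0$. Thus
$$
b^\top z-(n-1)p^\top z=-np^\top z+\big(p-(\alpha-b)\big)^\top z\ge-np^\top z-D.
$$
Writing $1/\lambda=D+y$, we obtain $-np^\top z\le(L+1)D+Ly+n\sigma^2/(2y)$ for every $y>0$. Take the infimum over $y$, and then repeat the argument for $-z$. ∎

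The rate (12) follows from a comparison of whole trajectories.

**Lemma A.4.** *Let the rewards lie in $[0,1]$. Fix $\pi$, and let $m=\sum_sd_s^{\pi,\bar P}/n_s$. If $p_s\in\mathcal K(\alpha_s,L)$ for all $s$, then*
$$
|\rho(\pi,P)-\rho(\pi,\bar P)|\le H\big(\sqrt{Lm/2}+m\big).
$$

*Proof.* Let $\epsilon_s=\min\{1,1/n_s\}$. Let $q_s$ be a witness for $p_s$, with $q_s=p_s$ if $n_s\le1$. Add an absorbing state $\dagger$, and let transitions that end in it pay 0. Define two chains $P'$ and $Q'$ that move from $s$ to $\dagger$ with probability $\epsilon_s$, and otherwise follow $p_s$ and $q_s$, respectively.

On the original states, $P'\le P_\pi$ and $Q'\le\bar P_\pi$ entrywise. So the occupancy $d'$ of $Q'$ satisfies $d'_s\le d_s^{\pi,\bar P}$. Also $\mathrm{KL}(Q'_s\,\|\,P'_s)=(1-\epsilon_s)\mathrm{KL}(q_s\,\|\,p_s)\le L/n_s$.

Let $T$ be independent of the chain, with $\mathbb P[T\ge t]=\gamma^t$ for $t=0,1,\dots$ Consider the stopped path $(S_0,\dots,S_{T+1})$. The return of each chain is $H$ times the expected reward of the last transition of this path. We make three comparisons.

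1. Rewards are nonnegative and $P'\le P_\pi$, so $\rho(\pi,P)\ge\rho(P')$.
2. By the chain rule, the KL divergence of the path law under $Q'$ from that under $P'$ is $\sum_sd'_s\,\mathrm{KL}(Q'_s\,\|\,P'_s)\le Lm$. Pinsker's inequality gives $\rho(P')\ge\rho(Q')-H\sqrt{Lm/2}$.
3. Each path that avoids $\dagger$ is at most as likely under $Q'$ as under $\bar P_\pi$. These deficits sum to the $Q'$-probability of reaching $\dagger$, which is $\sum_sd'_s\epsilon_s\le m$. So $\rho(Q')\ge\rho(\pi,\bar P)-Hm$.

Together they bound $\rho(\pi,P)$ from below. Replacing $r$ by $1-r$ gives the bound from above. ∎

*Proof of Theorem 4.4.* By Proposition 4.2, Assumption 1 holds with constant $\tilde\theta$ and $\eta=\delta$. Theorem 3.1 gives safety. Inequality (11) follows from (8) and Lemma 4.3.

Let $m=H/n_\star$. By (9) and Lemma A.4, $y^\star-\hat\rho\le H(\sqrt{2Lm}+2m)$. The right side of (12) equals $3H\sqrt{Lm}$. If $\sqrt{Lm}\ge1/3$, then (12) holds because the loss is at most $H$. Otherwise, $L\ge\log2>2/3$ gives $2m\le3Lm\le\sqrt{Lm}$, and (12) follows from $\sqrt2+1<3$. ∎

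### A.3 Proofs of Results in Section 5

*Proof of Theorem 5.1.* Lemma A.1 gives $R_{s,a}(z)=\min_{p\in\hat{\mathcal P}_{s,a}}p^\top z$.

Suppose first that states are independent, and let $\mu$ be the law of one row. Jensen's inequality gives $\mathbb E_\mu[1/u^\top p]\ge1/u^\top\bar p$. Hence $d\mu_u/d\mu\le u^\top\bar p/u^\top p\le\kappa^-$. It follows that $R^\mu_\delta\ge R_{s,a}$, so $\hat{\mathcal P}_{s,a}$ contains the core. Theorem 3.1 gives safety.

For an arbitrary posterior, fix $\pi$ and the rewards. Let $v=v^\pi$ and $\bar d=d^{\pi,\bar P}$. Let $t_s$ attain (13) for $z=r_s+\gamma v$, and put $c_s=t_s-v_s$. Then $\mathbb E[\tilde\omega_s(c_s-\tilde\xi_s)_+]=\delta c_s$, so $c\ge0$.

Let $c'=c+\epsilon\mathbf 1$, and change $\bar P_\pi$ into $\tilde P_\pi$ one row at a time. By Lemma A.2, changing row $j$ multiplies $d_s/c'^\top d$ by at most $\tilde\kappa_j^+\tilde\kappa_j^-$. This is an entrywise perturbation bound in the style of O'Cinneide (1993). Therefore $\tilde d_s/c'^\top\tilde d\le\tilde\omega_s\bar d_s/c'^\top\bar d$. The left side of (14) is then at most $\delta\,c^\top\bar d/c'^\top\bar d\le\delta$, and Lemma A.3 gives safety.

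To bound the span, fix $(s,a)$ and drop these subscripts. Let $X=(\tilde p-\bar p)^\top\hat z$, $k'=k/(k-1)$, and $\Lambda=\log(W_k/\delta)$. For $\lambda>0$, the inequality $x_+\le e^{\lambda x-1}/\lambda$ and Hölder's inequality give
$$
\mathbb E[\tilde\omega\,(t-X)_+]\le\frac{W_k}\lambda\exp\big(\lambda t-1+k'\lambda^2\sigma^2/2\big).
$$
The right side equals $\delta/\lambda$ at $t=(1-\Lambda)/\lambda-k'\lambda\sigma^2/2$. Hence $R(\hat z)-\bar p^\top\hat z\ge-\Lambda/\lambda-k'\lambda\sigma^2/2$. Optimizing over $\lambda$ gives the lower bound $-\sigma\sqrt{2k'\Lambda}$. The same holds for $-\hat z$. Thus $\beta=-R(\hat z)-R(-\hat z)\le\sigma\sqrt{8k'\Lambda}$, and (8) completes the proof. ∎

### A.4 Proofs of Results in Section 6

*Proof of Proposition 6.1.* For the first claim, let $p_0$ be uniform over $N$ start states. State $i$ pays $-1$ per step. It exits to an absorbing zero-reward state with probability $\tilde x_i$ and stays otherwise. The $\tilde x_i$ are independent and uniform on $[0,1]$, so $\alpha=(1,1)$. With exit probability $x$, a start state has value $-1/(1-\gamma+\gamma x)\ge-1/x$.

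Any witness $q$ has $q_{\rm exit}\ge(1-\vartheta)/(2-\vartheta)>0$, and $\mathrm{KL}(q\,\|\,p)\ge q_{\rm exit}\log(1/x)-\log2$. So the ambiguity set forces $x\ge x_0$, for some $x_0>0$ that depends only on $\vartheta$ and $L$. Hence $\hat\rho\ge-1/x_0$ for all $\gamma$ and $N$.

As $N\to\infty$, the true return converges in probability to $-\int_0^1(1-\gamma+\gamma x)^{-1}dx=-\gamma^{-1}\log H$. This is below $-1/x_0$ when $\gamma$ is close to 1. The failure probability then tends to 1.

For the second claim, take Example 3.3 with $N=1$ and let $n\to\infty$. Lemma 4.3 gives
$$
2\sqrt n\,(\hat\rho/H-1/2)\ge-\sqrt{2c\log(1/\delta)}-o(1).
$$
The variable $2\sqrt n(\tilde x_1-1/2)$ converges to a standard normal. So the failure probability has lower limit at least $\Phi(-\sqrt{2c\log(1/\delta)})$. This equals $\delta^{c+o(1)}$ as $\delta\to0$, which exceeds $\delta$ for small $\delta$. ∎

*Proof of Theorem 6.2.* We reduce from the following NP-complete problem (Fortune et al., 1980). Given a directed graph with $N$ vertices and distinct vertices $s_1,s_2,t_1,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Delete the arcs that leave the targets $t_1,t_2$, and add a loop at every other vertex. This does not change the answer.

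*Construction.* For a large integer $K$, let $H=KN$, $n=n(H)$, $k=n/(H-1)\ge K$, and $b=\lceil4\zeta\rceil$. The states are the vertices and one absorbing zero-reward sink.

- At a vertex other than a target, an action selects an outgoing arc and follows it with certainty. It pays $r_0=\frac12-b/(4\lfloor\sqrt k\rfloor)$.
- At target $t_j$, every action pays 1. It moves to the sink with probability $\tilde x_j\sim\mathrm{Beta}(k,n-k)$ and stays otherwise.
- The initial distribution is $p_0(s_1)=p_0(t_1)=1/4$ and $p_0(s_2)=1/2$.

A deterministic row is a Dirichlet row with its whole count $n$ on one successor. All rows are independent, and actions are duplicated so that every state has the same number. For fixed $K$, the construction takes polynomial time.

*The percentile of a policy.* Let $\varsigma=H/(4\sqrt k)$, and normalize a return $\rho$ as $(\rho-H/2)/\varsigma$. For a given policy, let $a_j$ be the initial mass that starts at or reaches $t_j$. The pair $(a_1,a_2)$ takes finitely many values, and $a_1\ge1/4$. We claim that, for large $K$, the normalized percentile of every policy is within $\zeta/1000$ of
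$$
g(a_1,a_2)=-\zeta\sqrt{a_1^2+a_2^2}-b\,(1-a_1-a_2),
$$
uniformly over graphs and over $n\ge KH$. It suffices to prove convergence along any sequence of instances and policies with $K\to\infty$ and constant $(a_1,a_2)$.

The value of $t_j$ is $H/(1+Y_j)$, where $Y_j=(H-1)\tilde x_j$. Write
$$
Y_j=\frac{G/k}{(G+G')/n},
$$
with independent $G\sim\mathrm{Gamma}(k,1)$ and $G'\sim\mathrm{Gamma}(n-k,1)$. The variable $\sqrt k(G/k-1)$ converges to a standard normal. The variable $\sqrt k((G+G')/n-1)$ has mean 0 and variance $1/(H-1)\to0$. By Slutsky's theorem and the delta method, the normalized target values $Z_j=4\sqrt k\,(1/(1+Y_j)-1/2)$ converge to independent standard normals.

Let $b'=b\sqrt k/\lfloor\sqrt k\rfloor$, which tends to $b$. A vertex that never reaches a target has normalized value $-b'$. A vertex that reaches $t_j$ does so after $\ell\le N$ steps. Its normalized value is $\gamma^\ell Z_j-(1-\gamma^\ell)b'$, where $1-\gamma^\ell\le1/K$.

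So the normalized return converges to a normal variable with mean $-b(1-a_1-a_2)$ and variance $a_1^2+a_2^2>0$. The limiting distribution function is continuous and strictly increasing, so the quantiles converge. This proves the claim. Fix $K\ge51$ large enough that the claim holds and $r_0\ge0$.

*The gap.* If the disjoint paths exist, a policy that follows them has $(a_1,a_2)=(\frac12,\frac12)$ and $g=-\zeta/\sqrt2$.

Conversely, a policy with $(a_1,a_2)=(\frac12,\frac12)$ routes $s_1$ to $t_1$ and $s_2$ to $t_2$. These routes are disjoint, because routes of a deterministic stationary policy coincide once they meet.

If the paths do not exist, every policy therefore falls into one of two cases. Either $(a_1,a_2)\in\{(1,0),(\frac34,\frac14),(\frac14,\frac34)\}$, and $g\le-\zeta\sqrt{10}/4$. Or $a_1+a_2\le\frac34$, and $g\le-b/4\le-\zeta$.

The resulting thresholds for $y^\star$ in positive and negative instances differ by at least
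$$
\Big(\frac{\sqrt{10}}4-\frac1{\sqrt2}-\frac2{1000}\Big)\zeta\varsigma\ \ge\ 0.0814\,\zeta\cdot0.247\sqrt{\frac{H^3}n}\ >\ \frac{2\zeta}{100}\sqrt{\frac{H^3}n}.
$$
Here we used $\varsigma=\frac14\sqrt{H^2(H-1)/n}$ and $H\ge51$. An approximation of $y^\star$ with the stated error therefore decides the disjoint paths problem. ∎
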